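# A maximum principle for optimal control with nonsmooth, nonregular mixed constraints and one-sided phase jumps

Claude

*Autonomous unpublished manuscript*

A necessary condition is proved for optimal control problems in which the state and the velocity are constrained by an arbitrary closed set depending measurably on time. No Lipschitz, convexity, rank or closed image condition is imposed on this set. The only regularity assumption is that, at each instant, the directions of phase jumps lie in an open half-space. The Euler–Lagrange inclusion and the Weierstrass and transversality conditions then hold with nontrivial multipliers and an adjoint function of bounded variation. The result covers discontinuous Lagrangians that are monotone in the state, and a class of mixed equalities that lose rank. The half-space assumption cannot be dropped even at one instant.

## Introduction

Łędzewicz-Kowalewska [13] studied optimal control with mixed equalities, mixed inequalities and a constraint $u\in M$. She replaced the usual rank condition by closedness of the image of the linearized equalities, and used finitely additive multipliers. A closed image is also assumed in [4], and the possible degeneracy of such multipliers is examined in [3]. The underlying question is when ordinary multipliers exist for constraints that cannot be solved regularly for the control.

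Three theories give partial answers.

- Dubovitskii and Milyutin [10], [15] showed that the adjoint function may jump at *phase points*, where the gradients of the constraints with respect to the control become dependent. Their theory, presented and simplified in [9], allows nonregular inequalities. It requires differentiability or local convexity of the data, and the equalities must have full rank.
- Rockafellar [16] obtained adjoint functions of bounded variation for nonsmooth problems with implicit state constraints, under full convexity.
- The nonsmooth nonconvex theory [12], [6], [8], [14] allows general closed sets, but needs a Lipschitz-type or bounded slope condition, which excludes jumps. Pure state constraints are added to it separately [5], [19].

Theorem 1 below needs none of these restrictions. It attaches to an arbitrary closed constraint a set $K(t)$ of jump directions, and gives the extremum principle whenever $0\notin\operatorname{co}K(t)$ for all $t$. The Weierstrass condition holds also at nonregular velocities. To our knowledge, no earlier principle treats constraints that are at once nonsmooth, nonconvex and nonregular in this generality.

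Equalities cause a special difficulty: their multipliers have no sign, so their normals come in opposite pairs. We therefore define $K(t)$ using only normals supported with bounded curvature in the velocity. This can remove one normal of each pair. Theorem 2 carries this out for the problem of [13], with constraints continuous in time. Theorem 3 shows that the assumption on $K(t)$ is needed.

Phase jumps, and the use of the biting lemma to isolate them, come from [10], [9]. Decoupling the state from the constraint and localizing in the velocity are devices of Clarke [6]. Selecting multipliers by the index of a quadratic form is familiar from abnormal problems [1]. The proof combines these ideas with Stegall's variational principle and two exponential penalties. The second penalty keeps the state near a cone of directions in which admissible velocities persist. It takes the place of the Lipschitz condition.

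## 1. Basic definitions and auxiliary facts

The space $W^{1,1}$ of absolutely continuous arcs on $[0,1]$ has the norm $\|x\|=|x(0)|+\|\dot x\|_1$. The polar of a cone $C$ is $C^\circ=\{y:\ y\cdot e\le0\text{ for all }e\in C\}$. We write $N_S$ for the limiting normal cone, that is, the set of limits of proximal normals, and $\partial$ for the limiting subdifferential. Their standard calculus and measurable selections are used as in [17].

**DEFINITION 1.** An *adjoint function* is a function of the form $p(t)=p(0)+\mu([0,t])$, $0<t\le1$, where $\mu$ is a finite $R^n$-valued Borel measure. We write $dp=\mu$.

**DEFINITION 2.** Let $G\subset R^n\times R^n$ be closed. A pair $(\xi,q)$ *supports* $G$ at $(w,v)\in G$ if $|q|\le1$ and, for some $\sigma\ge0$,

$$q\cdot(v'-v)+\xi\cdot(w'-w)\le |v'-v|^2+\sigma|w'-w|^2 \tag{1}$$

for all $(w',v')\in G$ with $w'$ in a neighbourhood of $w$.

A supporting pair is a proximal normal. It is essential that the coefficient of $|v'-v|^2$ is fixed.

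We use three known results.

**LEMMA 1** (Stegall [18]). *Let $X$ be a weakly compact convex subset of a Banach space, and let $J:X\to[0,+\infty]$ be lower semicontinuous in norm and not identically $+\infty$. For all $\zeta$ in a dense $G_\delta$ subset of the dual space, $J+\zeta$ has a minimizer on $X$ to which every minimizing sequence converges in norm.*

**LEMMA 2** (mean value inequality, [7], Ch. 3). *Let $\varphi$ be real-valued and lower semicontinuous on an open ball containing $0$ and $y$. If $\xi\cdot y\le c$ for every proximal subgradient $\xi$ of $\varphi$ in this ball, then $\varphi(y)\le\varphi(0)+c$.*

**LEMMA 3** ([11], [2]). *Let $\alpha_j$ be bounded in $L^1([0,1];R^n)$. Along a subsequence there are numbers $R_j\to\infty$ such that $\alpha_j1_{\{|\alpha_j|\le R_j\}}$ converges weakly in $L^1$ to some $\xi$. For almost every $t$, $\xi(t)$ belongs to the convex hull of the cluster points of $\alpha_j(t)$.*

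The first assertion of Lemma 3 is the biting lemma in truncation form. The second holds because $\xi(t)$ is the barycentre of a Young measure supported on those cluster points.

## 2. Problem formulation and the assumption of one-sidedness

Consider the problem

$$\ell(x(0),x(1))\to\min, \tag{2}$$

$$(x(t),\dot x(t))\in\Gamma(t)\ \text{ a.e.},\qquad (x(0),x(1))\in E. \tag{3}$$

Here $\ell$ is locally Lipschitz, $E\subset R^{2n}$ is closed, and $\Gamma$ is a measurable multifunction with closed values in $R^n\times R^n$. The sets of admissible velocities may be unbounded, nonconvex, discontinuous in $x$, or empty.

**DEFINITION 3.** Let $\Omega\subset R^n$ be open and contain $0$. An admissible arc $x^0\in W^{1,1}$ is an *$\Omega$-minimizer* if the following holds for every compact $V\subset\Omega$. There is $R>0$ such that $x^0$ minimizes (2) among the admissible arcs with $\|x-x^0\|\le R$ and $\dot x-\dot x^0\in V$ a.e.

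A small ball $\Omega$ corresponds to a weak minimum. Every $W^{1,1}$-local minimizer, and hence every strong or global minimizer, is an $R^n$-minimizer.

**DEFINITION 4.** Consider all limits $(t,e)=\lim\,(t_i,\xi_i/|\xi_i|)$, where $(\xi_i,q_i)$ supports $\Gamma(t_i)$ at $(w_i,v_i)$,

$$|\xi_i|\to\infty,\qquad w_i\to x^0(t),$$

and the vectors $v_i-\dot x^0(t_i)$ remain in a compact subset of $\Omega$. Let $K$ be the closure of the set of these limits. Its section $K(t)$ is the set of *directions of phase jumps*. Denote by $C(t)$ the convex cone generated by $K(t)$, with $C(t)=\{0\}$ if $K(t)$ is empty.

Any fixed null set of times $t_i$ may be discarded in this definition. Our assumption is

$$0\notin\operatorname{co}K(t)\qquad\text{for every }t\in[0,1]. \tag{O}$$

**REMARK 1.** Suppose that all proximal normals to $\Gamma(t)$ satisfy $|\xi|\le k|q|$ with a constant $k$. This is the bounded slope condition, and it makes $K$ empty.

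For a nonregular example, take $n=1$, $x^0=0$ and the equality $x=\dot x^2$. Both $(1,0)$ and $(-1,0)$ are normals at the origin. Let $(\xi,q)$ support this set at $(v^2,v)$. Then $q=-2\xi v$. If $v\ne0$, putting $v'=-v$ in (1) gives $\xi\le1$. If $v=0$, the same bound follows by letting $v'\to0$. Hence $K(t)=\{-1\}$ and (O) holds.

Until the end of the proof of Theorem 1 we subtract $(x^0(t),\dot x^0(t))$ from $\Gamma(t)$, and assume $x^0=0$ and $\ell(0,0)=0$. For $\varepsilon>0$ put

$$K_\varepsilon(t)=\{e:\ |e|=1,\ |t-t'|\le\varepsilon,\ |e-e'|\le\varepsilon\text{ for some }(t',e')\in K\}.$$

Let $C_\varepsilon(t)$ be the closed convex cone generated by $K_\varepsilon(t)\cup\{0\}$. It depends measurably on $t$, since $K_\varepsilon$ has a closed graph.

**LEMMA 4.** a) *Under* (O) *there are $\varepsilon_0\in(0,1)$ and a $C^1$ function $\omega:[0,1]\to R^n$ such that*

$$\omega(t)\cdot\eta\ge|\eta|\qquad\text{for all }\eta\in C_{\varepsilon_0}(t),\ t\in[0,1]. \tag{4}$$

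b) *For every $\varepsilon>0$ and compact $V\subset\Omega$ there are $\delta\in(0,1]$ and $N>0$ with the following property. Let $(w,v)\in\Gamma(t)$, $|w|<\delta$, $v\in V$, $A>0$ and $0<\kappa\le1$. Suppose that, for some $\sigma$,*

$$q\cdot(v'-v)+\xi\cdot(w'-w)\le A|v'-v|^2+\sigma|w'-w|^2 \tag{5}$$

*for all $(w',v')\in\Gamma(t)$ with $|v'-v|\le\kappa$ and $w'$ near $w$. Then*

$$|\xi|\le N(A+|q|/\kappa)\qquad\text{or}\qquad \xi\in C_\varepsilon(t). \tag{6}$$

**Proof.** a) For each $t_0$, separation gives a vector whose scalar product with every element of $K(t_0)$ exceeds $2$. Since $K$ is compact, the same vector works for $t$ near $t_0$. A smooth partition of unity gives $\omega$ with $\omega(t)\cdot e>2$ on $K$. For small $\varepsilon_0$ we then have $\omega(t)\cdot e\ge1$ on $K_{\varepsilon_0}(t)$. The set $\{\eta:\omega(t)\cdot\eta\ge|\eta|\}$ is a closed convex cone, so (4) follows.

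b) There are $\delta,N$ such that every supporting pair at a point with $|w|<\delta$, $v\in V$ has $|\xi|\le N$ or $\xi/|\xi|\in K_\varepsilon(t)$. Otherwise we could choose offending pairs with $w_i\to0$, $|\xi_i|\to\infty$ and $(t_i,\xi_i/|\xi_i|)$ convergent. The limit would belong to $K$, which is a contradiction for large $i$.

Now assume (5) and put $A_1=A+|q|/\kappa$. For $w'$ close to $w$ we have $\xi\cdot(w'-w)\le A\kappa^2$. For such $w'$ and $|v'-v|>\kappa$, the left side of (5) is at most $A_1|v'-v|^2$. Also $|q|\le A_1$. Thus $(\xi,q)/A_1$ is a supporting pair, and (6) follows. ∎

## 3. The extremum principle

**THEOREM 1.** *Let $x^0$ be an $\Omega$-minimizer in problem* (2)–(3), *and let* (O) *hold. Then there exist $\lambda_0\ge0$, an adjoint function $p$, a function $\xi\in L^1$ and a finite vector measure $\nu$ such that*

1° $\lambda_0+\sup_{[0,1]}|p|>0$;

2° $dp=\xi\,dt+d\nu$, *where* $\dfrac{d\nu}{d|\nu|}(t)\in C(t)$ *for $|\nu|$-almost every $t$;*

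3° $\xi(t)\in\operatorname{co}\{\xi':\ (\xi',p(t))\in N_{\Gamma(t)}(x^0(t),\dot x^0(t))\}$ *a.e.;*

4° *for almost every $t$,*

$$p(t)\cdot v\le p(t)\cdot\dot x^0(t)\quad\text{whenever }(x^0(t),v)\in\Gamma(t),\ v-\dot x^0(t)\in\Omega;$$

5° $(p(0),-p(1))\in\lambda_0\,\partial\ell(x^0(0),x^0(1))+N_E(x^0(0),x^0(1))$.

**Proof.** Choose $\kappa_0\in(0,1]$ and increasing compact sets $W_j$ with union $\Omega$, all containing the ball $|v|\le2\kappa_0$. Choose $\varepsilon_j\downarrow0$ with $\varepsilon_j\le\varepsilon_0$. In Steps 1–4 the index $j$ is fixed and omitted.

*Step 1. A localized Hamiltonian.* Take $\kappa\in(0,1]$ such that $V=\{v:\operatorname{dist}(v,W)\le2\kappa\}$ lies in $\Omega$. Put

$$b=\max_{v\in V}|v|,\qquad G(t)=\{(w,v)\in\Gamma(t):\ |w|\le1,\ v\in V\}.$$

Call $v$ *inner* if $\operatorname{dist}(v,W)<\kappa$. Let $\Theta\ge0$ be a smooth function equal to $0$ on $W$ and to $2b+2$ at all points that are not inner. Define

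$$\Lambda(v)=\Theta(v)+\varepsilon|v|^2,\qquad H(t,w,q)=\max\{q\cdot v-\Lambda(v):\ (w,v)\in G(t)\},$$

with $\max\emptyset=-\infty$. We only use $|q|\le2$. The function $H$ is upper semicontinuous in $w$, and $H(t,0,q)\ge0$ for almost every $t$. If $v\in V$ is not inner, then $q\cdot v-\Lambda(v)\le-2$.

Let $\delta$ be given by Lemma 4b for $(\varepsilon,V)$. Suppose that $(w,v)\in G(t)$, $|w|<\delta$, $v$ is inner, and

$$q\cdot(v'-v)-\Lambda(v')+\Lambda(v)+\xi\cdot(w'-w)\le\sigma|w'-w|^2 \tag{7}$$

for all $(w',v')\in G(t)$ with $w'$ near $w$. The Hessian of $\Lambda$ is bounded, so (5) holds with $q-\nabla\Lambda(v)$ in place of $q$ and with a fixed $A$. Hence there is $B>0$, independent of $t,w,v,q,\sigma$, such that

$$|\xi|\le B\qquad\text{or}\qquad\xi\in C_\varepsilon(t). \tag{8}$$

Put $D(t)=C_\varepsilon(t)^\circ$. We claim that, for almost every $t$,

$$H(t,y,q)\ge H(t,0,q)-B|y|\quad\text{if }y\in D(t),\ |y|<\min(\delta,1/B). \tag{9}$$

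Let $\varphi=\min\{-H(t,\cdot,q),1\}$, and let $\xi$ be a proximal subgradient of $\varphi$ at $w$, $|w|<\delta$. If $\varphi(w)=1$, then $w$ is a maximum point and $\xi=0$. Otherwise a maximizing $v$ is inner and satisfies (7), so (8) holds. In both cases $\xi\cdot y\le B|y|$. Lemma 2 gives $\varphi(y)\le\varphi(0)+B|y|<1$, which proves (9).

*Step 2. Penalization.* Let $R$ correspond to $V$ in Definition 3. Choose $s>0$ with

$$s\le\varepsilon,\qquad Bs\le\varepsilon,\qquad 3s<\delta,\qquad 2s<R,$$

and put $\tau=\varepsilon s^2/4$. The set

$$X=\{x\in W^{1,1}:\ \|x\|\le R,\ |\dot x|\le b\text{ a.e.}\}$$

is convex and weakly compact. Let $\mathcal E=\{(z,c):z\in E,\ c\ge\ell(z)\}$. For $x\in X$ define

$$\rho_0=\operatorname{dist}\big((x(0),x(1),-\tau/4),\mathcal E\big),$$

$$\rho_1(t)=\min\{|x(t)-w|:\ (w,\dot x(t))\in G(t)\},\qquad \rho_2(t)=\operatorname{dist}(x(t),D(t)),$$

with $\min\emptyset=+\infty$. For $\beta=1,2,\dots$ put

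$$Z_\beta(x)=\cosh\beta\rho_0+\int_0^1\cosh\beta\rho_1\,dt+\frac1\varepsilon\int_0^1\cosh\beta\rho_2\,dt,$$

$$\Phi_\beta=\beta^{-1}\log Z_\beta,\qquad \Phi_\infty=\max\{\rho_0,\|\rho_1\|_\infty,\|\rho_2\|_\infty\}.$$

These functionals are lower semicontinuous in norm, by compactness of $G(t)$, almost everywhere convergence along subsequences, and Fatou's lemma. With $c_\varepsilon=\log(2+1/\varepsilon)$ we have

$$0\le\Phi_\beta\le\Phi_\infty+c_\varepsilon/\beta,\qquad \Phi_\infty(0)\le\tau/4.$$

Optimality implies that $\Phi_\infty>0$ everywhere on $X$. Put

$$P(x)=\varepsilon|x(0)|^2+\int_0^1\Lambda(\dot x)\,dt.$$

This functional is Lipschitz on $X$, and $P(x)\le\tau$ implies $\|x\|\le s$.

By Lemma 1 and Baire's theorem, there is a single functional

$$\zeta(x)=\zeta_0\cdot x(0)+\int_0^1\zeta_1\cdot\dot x\,dt,\qquad |\zeta_0|\le\varepsilon,\quad \|\zeta_1\|_\infty\le\varepsilon,\quad \sup_X|\zeta|\le\tau/4,$$

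such that the conclusion of Lemma 1 holds for every $J_\beta=\Phi_\beta+P+\zeta$, including $\beta=\infty$. Denote the minimizers by $x_\beta$. Comparison with the zero arc gives, for large $\beta$,

$$\Phi_\beta(x_\beta)+P(x_\beta)\le\tau\le s,\qquad \|x_\beta\|\le s. \tag{10}$$

We claim that $\Phi_\beta(x_\beta)$ does not tend to zero. Suppose that it does. Along a subsequence, $x_\beta\to\tilde x$ uniformly. For $a>0$ and $i=1,2$, the distances belonging to $x_\beta$ satisfy

$$\operatorname{mes}\{\rho_i>a\}\le2\exp\big(\beta(\Phi_\beta(x_\beta)-a)\big)\to0,$$

and also $\rho_0\to0$. Hence, for almost every $t$, the point $\tilde x(t)$ lies in $D(t)$ and in the projection of the compact set $G(t)$. Choose a measurable $\tilde v$ with $(\tilde x(t),\tilde v(t))\in G(t)$.

Take $a_\beta\to0$ such that $\operatorname{mes}\{\rho_1>a_\beta\}\to0$. Replace $\dot x_\beta$ by $\tilde v$ on this set, keep the initial value, and call the resulting arc $x'_\beta$. Then $\|x'_\beta-x_\beta\|\to0$, so $x'_\beta\in X$ for large $\beta$ and $x'_\beta\to\tilde x$ uniformly. By construction, $\Phi_\infty(x'_\beta)\to0$. Therefore

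$$J_\infty(x'_\beta)\le J_\beta(x_\beta)+o(1)\le J_\infty(x_\infty)+o(1).$$

It follows that $x'_\beta\to x_\infty$ in norm. Lower semicontinuity gives $\Phi_\infty(x_\infty)=0$, a contradiction.

By the claim, $Z_\beta(x_\beta)$ is unbounded. We can thus fix $\beta$ for which (10) holds and, with $Z=Z_\beta(x_\beta)$,

$$(2+1/\varepsilon)/Z\le\varepsilon,\qquad \log(2+4b\beta)\le\beta s. \tag{11}$$

*Step 3. Conditions at the penalized minimum.* Write $x=x_\beta$ and $v=\dot x$. Choose nearest points $e\in\mathcal E$, $w(t)$ and $y(t)\in D(t)$ realizing $\rho_0$, $\rho_1(t)$ and $\rho_2(t)$, with $w,y$ measurable. Since $D(t)$ is a convex cone, $|y|\le|x|\le s$ and $x-y\in C_\varepsilon(t)$.

Let $\theta(a)=\cosh(\beta|a|)/(\beta Z)$. This is a smooth function on any Euclidean space. Put

$$\xi=\nabla\theta(x-w),\qquad \eta=\varepsilon^{-1}\nabla\theta(x-y),$$

$$\pi=(\pi_0,\pi_1,\pi_2)=\nabla\theta\big((x(0),x(1),-\tau/4)-e\big).$$

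Then $\eta(t)\in C_\varepsilon(t)$, and $\pi$ is a proximal normal to $\mathcal E$ at $e$. Since $\cosh a-1\le\sinh a\le\cosh a$ for $a\ge0$, (11) gives

$$1-\varepsilon\le|\pi|+\|\xi\|_1+\|\eta\|_1\le1. \tag{12}$$

By the inequality $\log Z'\le\log Z+(Z'-Z)/Z$, the pair $(x,w)$ minimizes

$$\theta\big((x'(0),x'(1),-\tau/4)-e\big)+\int_0^1\big[\theta(x'-w')+\varepsilon^{-1}\theta(x'-y)\big]dt+P(x')+\zeta(x')$$

subject to $(w'(t),\dot x'(t))\in G(t)$ and $\|x'\|\le R$. The last constraint is inactive. This is a free endpoint problem, smooth in $x'$, whose control set $G(t)$ does not depend on the state.

Define $p$ and $q$ by

$$\dot p=\xi+\eta,\qquad p(1)=-\pi_1,\qquad q=p-\zeta_1. \tag{13}$$

By (12), $|p|\le1$ and $|q|\le2$. The classical maximum principle for this auxiliary problem gives $p(0)=\pi_0+\zeta_0+2\varepsilon x(0)$ and, almost everywhere,

$$(w,v)\ \text{ maximizes }\ q\cdot v'-\Lambda(v')-\theta(x-w')\ \text{ over }(w',v')\in G(t). \tag{14}$$

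Taylor's formula for $\theta$ shows that (14) implies (7).

Compare with $(w',v')=(0,0)$ in (14). As $Z\le\exp(\beta s)$, we obtain

$$\cosh\beta|x-w|\le\cosh\beta s+2b\beta Z\le(1+2b\beta)\exp(\beta s).$$

By (11), $|x-w|\le2s$, and so $|w|\le3s<\delta$. Similarly, $\cosh\beta\rho_0\le Z$ gives $\rho_0\le2s$.

Next compare with $w'=y(t)$ and use (9):

$$q\cdot v-\Lambda(v)-\theta(x-w)\ge H(t,0,q)-\varepsilon-\theta(x-y). \tag{15}$$

By the definition of $Z$, we have $\int_0^1\theta(x-y)\,dt\le\varepsilon$.

*Step 4. Decomposition of $\dot p$.* Let $T=\{t:|v(t)|\le\kappa_0\}$ and $\alpha=\xi1_T$. The complement of $T$ has measure at most $s/\kappa_0$.

For $t\in T$, the ball of radius $\kappa_0$ about $v(t)$ lies in $W$, where $\Lambda=\varepsilon|\cdot|^2$. Put $\tilde q=q-2\varepsilon v$. Then (7) shows that

$$(\alpha,\tilde q)\text{ satisfies (5) with }A=\varepsilon,\ \kappa=\kappa_0,\qquad |\tilde q-p|\le3\varepsilon\quad(t\in T). \tag{16}$$

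In particular, $(\alpha,\tilde q)$ is a proximal normal to $\Gamma(t)$ at $(w,v)$.

Let $t\notin T$. If $v(t)$ is inner, then (8) applies. If it is not inner, (15) gives

$$-2-\theta(x-w)\ge-\varepsilon-\theta(x-y).$$

In this case $|x-w|\le|x-y|$, and hence $|\xi|\le\varepsilon|\eta|$.

Put $T'=\{t\notin T:\xi(t)\in C_\varepsilon(t)\}$ and $\psi=\eta+\xi1_{T'}$. We have shown that

$$\dot p=\alpha+\psi+\chi,\qquad \psi(t)\in C_\varepsilon(t),\qquad \|\chi\|_1\le Bs/\kappa_0+\varepsilon\le2\varepsilon/\kappa_0. \tag{17}$$

Applying (4) to both summands of $\psi$ and using (12), we also get

$$|\pi|+\|\alpha\|_1+\int_0^1\omega\cdot\psi\,dt\ge1-3\varepsilon/\kappa_0. \tag{18}$$

*Step 5. Passage to the limit.* Restore the index $j$. Apply Lemma 3 to $\alpha_j$. Denote the truncations by $\alpha'_j$ and, from now on, their weak limit by $\xi$. By (12) and Helly's theorem, along a further subsequence:

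- the measures $\nu_j=(\alpha_j-\alpha'_j+\psi_j)\,dt$ converge weakly* to a measure $\nu$;
- $p_j\to p$ almost everywhere and at $t=0,1$, where $dp=\xi\,dt+d\nu$;
- the endpoint normals $\pi^{(j)}$ converge to a vector $(p(0),-p(1),-\lambda_0)$;
- $w_j$, $v_j$ and $\theta_j(x_j-y_j)$ tend to zero almost everywhere.

The points $e_j$ tend to $0$. Thus $(p(0),-p(1),-\lambda_0)\in N_{\mathcal E}(0)$, which gives $\lambda_0\ge0$ and 5°.

Almost every $t$ belongs to $T_j$ for all large $j$. By (16), every cluster point $\xi'$ of $\alpha_j(t)$ then satisfies $(\xi',p(t))\in N_{\Gamma(t)}(0,0)$. Lemma 3 gives 3°.

Let $v\in\Omega$ and $(0,v)\in\Gamma(t)$. For large $j$ we have $v\in W_j$, and (15) yields

$$q_j\cdot v_j\ge q_j\cdot v-\varepsilon_j|v|^2-\varepsilon_j-\theta_j(x_j-y_j).$$

In the limit, $p(t)\cdot v\le0$. The exceptional null set does not depend on $v$, so 4° holds.

To prove 2°, fix $\varepsilon>0$ and apply Lemma 4b with the compact set $\{|v|\le\kappa_0\}$. By (16) and $\|w_j\|_\infty\to0$, there is a constant $c(\varepsilon)$ such that, for all large $j$ and almost every $t$,

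$$|\alpha_j|\le c(\varepsilon)(\varepsilon_j+|p_j|)\qquad\text{or}\qquad\alpha_j\in C_\varepsilon(t). \tag{19}$$

The truncation levels tend to infinity. Hence the density of $\nu_j$ lies in $C_\varepsilon(t)$ for large $j$.

Suppose that a rational vector $a$ satisfies $a\cdot e<0$ for all $e\in K(t_0)$. By compactness of $K$, the same holds on $K_\varepsilon(t)$ for some $\varepsilon>0$ and all $t$ in a relatively open interval $O\ni t_0$ with rational endpoints. Thus $a\cdot\nu_j\le0$ on $O$ for large $j$, and $a\cdot\nu\le0$ on $O$.

There are countably many pairs $(a,O)$. Therefore, for $|\nu|$-almost every $t_0$, we have $a\cdot(d\nu/d|\nu|)(t_0)\le0$ for all such $a$. By (O), these vectors are dense in $C(t_0)^\circ$, and $C(t_0)$ is closed. The bipolar theorem gives 2°.

Finally, suppose that $\lambda_0=0$ and $p\equiv0$. Then $\pi^{(j)}$, $p_j(0)$, $p_j(1)$ and $\|p_j\|_1$ tend to zero. From (4) and (19) with $\varepsilon=\varepsilon_0$,

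$$|\alpha_j|\le\omega\cdot\alpha_j+c(\varepsilon_j+|p_j|),$$

where $c$ does not depend on $j$. Now (17) and (18) give

$$1-o(1)\le\int_0^1\omega\cdot\dot p_j\,dt=\big[\omega\cdot p_j\big]_0^1-\int_0^1\dot\omega\cdot p_j\,dt\to0.$$

This contradiction proves 1°. ∎

**REMARK 2.** The function $p$ is locally absolutely continuous on the open set where $K(t)=\emptyset$. If $K(0)=K(1)=\emptyset$, then 1° means that $\lambda_0>0$ or $p\ne0$ on an interval. If a fixed endpoint has phase jumps, 1° may be satisfied by an atom at that endpoint. This is the familiar degeneracy of problems with state constraints [1], [3], and Theorem 1 does not exclude it.

The next statement requires no continuity, growth or convexity of the Lagrangian.

**COROLLARY.** *Let $\mathcal L(t,x,v)\in R\cup\{+\infty\}$ be a normal integrand. Suppose that, for a constant $k$ and a closed convex cone $D$ with nonempty interior,*

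$$\mathcal L(t,x+d,v)\le\mathcal L(t,x,v)+k|d|\qquad\text{for all }t,x,v\text{ and }d\in D.$$

*Let $x^0$ be a $W^{1,1}$-local minimizer, with finite value, of $\ell(x(0),x(1))+\int_0^1\mathcal L(t,x,\dot x)\,dt$ under $(x(0),x(1))\in E$. Then there are $\lambda_0\ge0$ and $p$ satisfying* 1° *and* 5°, *with $dp=\xi\,dt+d\nu$, where $\xi\in L^1$ and $\nu$ takes values in $D^\circ$. Almost everywhere,*

$$\xi(t)\in\operatorname{co}\big\{\xi':\ (\xi',p(t),-\lambda_0)\in N_{\operatorname{epi}\mathcal L(t,\cdot,\cdot)}\big(x^0,\dot x^0,\mathcal L(t,x^0,\dot x^0)\big)\big\},$$

*and $\dot x^0(t)$ maximizes $p(t)\cdot v-\lambda_0\mathcal L(t,x^0(t),v)$ over the $v$ at which $\mathcal L$ is finite.*

**Proof.** Add a state $y$ with $y(0)=0$ and $\dot y\ge\mathcal L$, and minimize $\ell+y(1)$. The $y$-component of $\xi$ vanishes for every normal. Test (1) by increasing $x$ by $ad$ and $\dot y$ by $ak|d|$, and let $a\downarrow0$. This gives $\xi\cdot d\le k|d|$ for $d\in D$. Hence $K(t)\subset D^\circ\times\{0\}$. Since $D^\circ$ contains no line, (O) holds. Apply Theorem 1; the adjoint of $y$ is the constant $-\lambda_0$. ∎

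## 4. Equality and inequality constraints

We return to the problem of [13], with $u\in L^\infty([0,1];R^r)$:

$$\int_0^1f^0(x,u,t)\,dt\to\min,\qquad \dot x=f(x,u,t),\quad x(0)=0,\quad x(1)=x_1, \tag{20}$$

$$g(x,u,t)=0,\qquad h(x,u,t)\le0,\qquad u\in M. \tag{21}$$

We assume the following.

- The set $M$ is closed and convex.
- The functions $f^0,f$ are measurable in $t$, of class $C^1$ in $(x,u)$, and bounded together with their derivatives on bounded sets.
- The vector functions $g,h$ and their first derivatives in $(x,u)$ are continuous in $(x,u,t)$.

Fix an optimal process $(x^0,u^0)$. Let $U(t)$ be the set of $u$ satisfying (21) at $x=x^0(t)$. Put

$$\mathcal H=p\cdot f-\lambda_0f^0,\qquad L=m\cdot g+\gamma\cdot h.$$

A *phase multiplier* at $(x^0(t),u,t)$, $u\in U(t)$, is a nonzero pair $(m,\gamma)$ such that

$$\gamma\ge0,\qquad \gamma\cdot h=0,\qquad -L_u\in N_M(u).$$

We speak of the *second-order case* when, in addition:

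- $M=R^r$;
- the data are $C^2$ in $(x,u)$, with the second derivatives of $f^0,f$ bounded on bounded sets and those of $g,h$ continuous in $(x,u,t)$;
- the gradients of the active constraints with respect to the *pair* $(x,u)$ are linearly independent at all points $(x^0(t),u,t)$, $u\in U(t)$.

Equalities always count as active. In the second-order case we discard every phase multiplier for which $L_{uu}$ has more negative eigenvalues than there are active constraints. Otherwise we retain all phase multipliers.

**THEOREM 2.** *Suppose that $L_x\ne0$ for every phase multiplier. Let $\Pi$ be the closure of the set of pairs $(t,L_x/|L_x|)$ given by the retained multipliers, and suppose that $0\notin\operatorname{co}\Pi(t)$ for all $t$. Then there exist $\lambda_0\ge0$, an adjoint function $p$, integrable functions $m,\gamma$ and a finite vector measure $\nu$ such that, along $(x^0,u^0)$,*

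1° $\lambda_0+\sup|p|>0$, *and $\gamma\ge0$, $\gamma\cdot h=0$ a.e.;*

2° $dp=(-\mathcal H_x+L_x)\,dt+d\nu$, *where $d\nu/d|\nu|$ lies $|\nu|$-a.e. in the convex cone generated by $\Pi(t)$;*

3° $\mathcal H_u-L_u\in N_M(u^0(t))$ *a.e.;*

4° $u^0(t)$ *maximizes $\mathcal H(x^0(t),\cdot,t)$ over the whole of $U(t)$ for almost every $t$.*

**Proof.** Add states with derivatives $f^0$ and $u$, zero initial values and free final values. The velocity becomes $F=(f,f^0,u)$. We obtain a problem (2)–(3), and take $\Omega$ to be the whole space.

Fix a bounded set of controls. There is $c$ such that

$$|m|+|\gamma|\le c\big(|L_x|+\operatorname{dist}(-L_u,N_M(u))\big) \tag{22}$$

at all feasible $(w,u,t)$ with $u$ in this set and $w$ uniformly close to $x^0(t)$, whenever $\gamma\ge0$ and $\gamma\cdot h=0$. Otherwise normalization and compactness would produce a phase multiplier with $L_x=0$.

Let $(\xi,q)$ be a proximal normal to $\Gamma(t)$ at the point given by such a pair $(w,u)$. The components of $\xi$ belonging to the added states vanish. For some $A,\sigma$, the pair $(w,u)$ locally maximizes, subject to (21), the function

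$$\Psi(w',u')=\xi\cdot w'+q\cdot F(w',u',t)-A|F(w',u',t)-F(w,u,t)|^2-\sigma|w'-w|^2.$$

For a supporting pair we have $A=1$ and $|q|\le1$. By (22), the finite-dimensional multiplier rule holds in normal form. It gives $(m,\gamma)$ with $\gamma\ge0$, $\gamma\cdot h=0$ and

$$\xi+F_x^*q=L_x,\qquad F_u^*q-L_u\in N_M(u). \tag{23}$$

By (22), every such pair satisfies $|m|+|\gamma|\le c'(|\xi|+|q|)$.

Take a sequence as in Definition 4 and divide (23) by $|\xi_i|$. A subsequence of the normalized multipliers converges to a phase multiplier with $L_x=e$.

In the second-order case, apply also the second-order necessary condition for the maximum of $\Psi$. Use the directions $(0,\bar u)$ annihilated by the derivatives of all active constraints. Neither $\xi_i$ nor $\sigma$ enters the Hessian of $\Psi$ in these directions. Thus

$$L_{uu}(\bar u,\bar u)\ge-c''|\bar u|^2,$$

with $c''$ independent of $i$, on a subspace whose codimension is at most the number of active constraints. Divide by $|\xi_i|$ and pass to the limit. Constraints that are active along a subsequence remain active at the limit, so the limiting phase multiplier is retained.

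In both cases $K(t)\subset\Pi(t)\times\{0\}$, and Theorem 1 applies. The adjoints of the added states are $-\lambda_0$ and $0$. The bound on $(m,\gamma)$ extends (23) to limiting normals. For fixed $q=(p(t),-\lambda_0,0)$, the set of $\xi$ for which (23) has a solution is convex. Condition 3° of Theorem 1 and a measurable selection therefore give $m(t),\gamma(t)$, and the same bound makes them integrable. The remaining assertions follow directly from Theorem 1. ∎

**EXAMPLE.** Put $s=t-\frac12$ and $c(t)=(1+1_{\{s<0\}})\exp(-\operatorname{sgn}(s)\sqrt{|s|})$. Minimize $\int_0^1cu_1\,dt$ subject to

$$\dot x=u_1+u_2-\sqrt{|s|},\qquad g=u_2^2+u_3^2-x-|s|=0,\qquad x(0)=x(1)=0.$$

We have $dc=-c\,dt/(2\sqrt{|s|})-\delta_{1/2}$. Every admissible process satisfies $x(\frac12)\ge0$ and $u_2\le\sqrt{|s|}+x/(2\sqrt{|s|})$. Integration by parts gives $\int_0^1 cu_1\,dt\ge x(\frac12)\ge0$. Hence $x^0=0$, $u^0=(0,\sqrt{|s|},0)$ is optimal.

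The equality loses rank at $t=\frac12$, and the image considered in [13] is not closed. Indeed, along solutions of the linearized dynamics, the linearized constraint $-\bar x+2\sqrt{|s|}\,\bar u_2$ equals a constant plus $O(\sqrt{|s|})$. It cannot equal $|s|^{1/4}$, but it approximates this function uniformly with $\bar x=0$ and $\bar u_1=-\bar u_2$.

Phase multipliers of both signs exist at $t=\frac12$. For $m<0$, however, $L_{uu}$ has two negative eigenvalues. Thus $\Pi=\{(\frac12,-1)\}$ and Theorem 2 applies. Up to a positive factor, its conditions give

$$\lambda_0=1,\qquad p=c\ \text{ a.e.},\qquad m=\frac{c}{2\sqrt{|s|}},\qquad \nu=-\delta_{1/2}.$$

The jump of the adjoint function is unavoidable.

## 5. The role of one-sidedness

**THEOREM 3.** *Let $K_*$ be a set of unit vectors in $R^n$ with $0\in\operatorname{co}K_*$, and suppose that the convex cone $C_*$ generated by it is not $R^n$. There is a problem* (2)–(3) *in $R^{n+1}$ with a global minimizer for which*

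$$K(t)=\emptyset\quad(t\ne\tfrac12),\qquad K(\tfrac12)\subset K_*\times\{0\},$$

*and the conclusion of Theorem* 1 *fails, even when $C(\frac12)$ is enlarged to $C_*\times\{0\}$.*

**Proof.** Choose $e_1,\dots,e_N\in K_*$ with a vanishing convex combination, and a vector $c$ with $-c\notin C_*$. Partition $[0,1]$ into measurable sets $T_1,\dots,T_N$, each meeting every neighbourhood of $\frac12$ in positive measure. Minimize $y(1)$ subject to

$$\dot x=u\in R^n,\qquad \dot y=1_{\{t<1/2\}}\,c\cdot u,\qquad x(0)=x(1)=0,\quad y(0)=0,$$

$$e_i\cdot x+|x|^2\le|t-\tfrac12|\qquad\text{for }t\in T_i.$$

By continuity, every admissible arc satisfies $e_i\cdot x(\frac12)+|x(\frac12)|^2\le0$ for all $i$. The convex combination gives $x(\frac12)=0$. The cost equals $c\cdot x(\frac12)$, so the zero arc is optimal.

The constraint is inactive on this arc for $t\ne\frac12$. Its outward normals are multiples of $e_i+2x$, which proves the assertion about $K$.

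Suppose that conditions 2°–5° of Theorem 1 hold. Then $\xi=0$, the measure $\nu$ is concentrated at $\frac12$, and the adjoint of $y$ is $-\lambda_0$. By 4°, the adjoint of $x$ equals $\lambda_0c\,1_{\{t<1/2\}}$ almost everywhere. Its jump $-\lambda_0c$ must belong to $C_*$. Hence $\lambda_0=0$ and $p\equiv0$, contrary to 1°. ∎

**REMARK 3.** Written with an integral cost, this problem has a surjective linearized operator and a constraint with nonzero gradient, as required in [13]. Nevertheless it has no nontrivial multipliers with an absolutely continuous adjoint. The absolute continuity asserted in [13] therefore needs further assumptions. The reason is that a singular functional on $L^\infty$ need not remain singular when restricted to absolutely continuous arcs.

Constraints with jump directions of both signs, such as $x=\dot x^3$ along $x^0=0$, are not covered by Theorem 1. Theorem 3 shows that a principle for such constraints must in general use more information than the set $K$.

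## References

[1] ARUTYUNOV A. V. Optimality conditions: abnormal and degenerate problems. Kluwer, Dordrecht 2000.

[2] BALDER E. J. Lectures on Young measure theory and its applications in economics. *Rend. Istit. Mat. Univ. Trieste*, **31** (2000), suppl. 1.

[3] BECERRIL J. A., CORTEZ K. L. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

[4] BECERRIL J. A., DE PINHO M. R. Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.*, **59** (2021).

[5] BETTIOL P., BOCCIA A., VINTER R. B. Stratified necessary conditions for differential inclusions with state constraints. *SIAM J. Control Optim.*, **51** (2013).

[6] CLARKE F. Necessary conditions in dynamic optimization. *Mem. Amer. Math. Soc.*, **173** (2005), no. 816.

[7] CLARKE F. H., LEDYAEV Yu. S., STERN R. J., WOLENSKI P. R. Nonsmooth analysis and control theory. Springer, New York 1998.

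[8] CLARKE F., DE PINHO M. R. Optimal control problems with mixed constraints. *SIAM J. Control Optim.*, **48** (2010).

[9] DMITRUK A. V., OSMOLOVSKII N. P. Local minimum principle for an optimal control problem with a nonregular mixed constraint. *SIAM J. Control Optim.*, **60** (2022); arXiv:2202.01707. See also their paper Local minimum principle for optimal control problems with mixed constraints: the nonregular case. *Appl. Math. Optim.*, **88** (2023).

[10] DUBOVITSKII A. Ya., MILYUTIN A. A. Necessary conditions for a weak extremum in the general problem of optimal control (in Russian). Nauka, Moscow 1971.

[11] FONSECA I., LEONI G. Modern methods in the calculus of variations: $L^p$ spaces. Springer, New York 2007.

[12] IOFFE A. D. Euler–Lagrange and Hamiltonian formalisms in dynamic optimization. *Trans. Amer. Math. Soc.*, **349** (1997).

[13] ŁĘDZEWICZ-KOWALEWSKA U. A necessary condition for a problem of optimal control with equality and inequality constraints. *Control and Cybernetics*, **14** (1985) 4.

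[14] LI A., YE J. J. Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints. arXiv:1512.00953.

[15] MILYUTIN A. A. The maximum principle in the general problem of optimal control (in Russian). Fizmatlit, Moscow 2001.

[16] ROCKAFELLAR R. T. Dual problems of Lagrange for arcs of bounded variation. In: Calculus of variations and control theory. Academic Press, New York 1976.

[17] ROCKAFELLAR R. T., WETS R. J.-B. Variational analysis. Springer, Berlin 1998.

[18] STEGALL C. Optimization of functions on certain subsets of Banach spaces. *Math. Ann.*, **236** (1978).

[19] VINTER R. Optimal control. Birkhäuser, Boston 2000.
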